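# Minimax Separation for Elliptical Mixture Clustering with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for high-dimensional clustering usually require bounded eigenvalues or a small number of factors. We study how far these requirements can be relaxed in a two-component elliptical mixture with weights bounded away from zero, unrestricted centers, and an unknown radial law subject to a first-moment bound. The common shape matrix has trace $p$, and its inverse has at most $s$ nonzero entries per row.

Suppose that the eigenvalues of the shape are at least $1/M$ and that all but $m$ of them are at most $M$, where $M$ is a large constant. If $m\le cn$, the smallest squared Mahalanobis separation that permits clustering to a fixed accuracy has order $1+\sqrt{p/n}$, as it does when the shape is known. If $m\ge Cn$, $s\gtrsim\log p$ and $n\gtrsim\log^4p$, its order is
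$$1+\sqrt{\frac pn}+\frac pn\min\Big(1,\frac s{\sqrt n}\Big)$$
up to a factor $\log^4p$. The last term can dominate even when the precision matrix is estimated consistently. Without eigenvalue bounds, and for $4\le s\le p$, no finite separation suffices when $ps\ge Cn^2$, whereas some finite separation suffices when $ps\le cn^2$. The lower bounds hold for Gaussian components and labeled training data. The upper bounds need neither labels nor an initial value, but they use exhaustive search.

## 1. Introduction

The variables in a high-dimensional clustering problem are often strongly dependent. Two structural assumptions are commonly used to make this dependence learnable. A factor model attributes it to latent variables, and a sparse precision matrix attributes it to a limited number of direct interactions. The purpose of either assumption is to let the statistician exploit the Mahalanobis distance between the clusters, although the matrix defining that distance is unknown.

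Feng and Zhuang (2026) combine both assumptions in an elliptical mixture with an unknown radial generator. Their generalized EM algorithm estimates the precision matrix through Tyler, POET and graphical lasso steps. These steps contribute an error of order
$$\zeta_n=s\sqrt{\log p/n}$$
in the matrix $\ell_1$ norm. Their analysis assumes a good initial value, a fixed number of factors, and eigenvalues bounded away from zero and infinity, and it leaves minimax lower bounds open. POET was designed for diverging eigenvalues (Fan, Liao and Mincheva, 2013), so it is natural to ask whether the spectral restrictions can be removed whenever $\zeta_n\to0$. We show that they cannot be removed for free, and we determine the cost up to logarithmic factors.

The benchmark is the Gaussian mixture with known covariance. There the squared separation must be of order $1+\sqrt{p/n}$; see Azizyan, Singh and Wasserman (2013) and Ndaoud (2022). For unknown covariance, Davis, Díaz and Wang (2021) allow an arbitrary spectrum but take $n$ larger than $p$. Huang and Gu (2025) obtain sharp error exponents for $p\gg n$, with main guarantees that assume comparable eigenvalues.

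The work closest to ours allows large eigenvalues. Minsker, Ndaoud and Shen (2021) study the labeled problem and obtain minimax rates in terms of Euclidean separation. They also allow a constant fraction of $n$ large eigenvalues, provided that the signal is not aligned with the corresponding eigenvectors. Tang, Jana and Fan (2024) cluster under a factor model with boundedly many factors, $n\gtrsim p\log n$, and a similar alignment condition. Sparse precision matrices have been used for classification with sparse means (Fan, Jin and Yao, 2013), and their estimation has been studied both with eigenvalue bounds (Cai, Liu and Zhou, 2016) and without them (Kelner et al., 2020). To our knowledge, these results do not identify the Mahalanobis separation needed when $p\gg n$, the centers are unrestricted, and the spectrum is unbounded.

We make three contributions, under the assumptions of Section 3.1.

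1. Up to $cn$ factors of any strength and orientation cost nothing in order. This requires no sparsity of the precision matrix.
2. With $Cn$ factors, a squared separation of order $1+\sqrt{p/n}+(1\wedge\zeta_n)p/n$ suffices. It is also necessary up to a factor $\log^4p$ when $s\gtrsim\log p$, $n\gtrsim\log^4p$, and the eigenvalue bound is a large constant. Thus the precision error enters the problem multiplied by $p/n$.
3. If the lower eigenvalue bound is dropped and $4\le s\le p$, clustering is impossible at every separation once $ps\ge Cn^2$. The order of this threshold is exact.

The lower bound in the second item is the main result. Its proof hides a dense rank-one term among the small entries of a sparse precision matrix. A sparse holomorphic correction keeps of order $n$ eigenvalues of that matrix at their tiny prescribed values.

Several ingredients come from earlier work. Moment-matching priors go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and we use them through entrywise Lindeberg replacement (Chatterjee, 2006). Hiding a direction of small variance is the idea behind the lower bounds of Eldan (2011) and Diakonikolas, Kane and Stewart (2017). The vertex splitting used for the third item is related to the graph-minor constructions of Kelner et al. (2021).

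Section 2 describes the model and a procedure, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the largest absolute column sum. The $j$th largest eigenvalue of $A$ is $\lambda_j(A)$, and $A^+$ is the pseudoinverse. Transposition involves no complex conjugation. The symmetric matrix $\mathsf e_{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We put $\ell=\log p$. Unless stated otherwise, constants $c,C$ depend only on the quantities $\alpha,c_\pi,M$ introduced below and may change between lines. Constants with subscripts are fixed, with $c_0$ sufficiently small and $C_0$ sufficiently large.

## 2. Model and Method

### 2.1 Two-component elliptical mixture

Let $p\ge3$. We observe $n$ independent copies of
$$X=\mu_Z+R\,\Sigma^{1/2}U .$$
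Here $Z\in\{-1,1\}$, $R>0$ and $U$ are independent, and $U$ is uniform on the unit sphere. The centers, the weights, the law of $R$ and $\Omega=\Sigma^{-1}$ are unknown. The squared separation is
$$\Delta^2=(\mu_1-\mu_{-1})^\top\Omega(\mu_1-\mu_{-1}).$$
The misclustering error of a fitted rule $\widehat G:\mathbb R^p\to\{-1,1\}$ on a new observation is
$$\mathcal R(\widehat G)=\min_{\sigma=\pm1}\mathbb P\{\sigma\widehat G(X)\ne Z\mid\text{data}\}.$$

Fix $\alpha\in(0,1/2)$. The *critical separation* $\Delta_\alpha^2(\Theta)$ of a class $\Theta$ is the infimum of all $D$ for which some rule has $\mathbb E\mathcal R\le\alpha$ at every member of $\Theta$ with $\Delta^2\ge D$. It is infinite if there is no such $D$.

### 2.2 A pilot-and-validation procedure

Put $k=\lfloor c_1n\rfloor$, $k_0=\lfloor k/8\rfloor$ and $\beta=\alpha c_\pi/16$, where $c_\pi$ is a lower bound on the weights. The first $k$ observations form a pilot sample, which is divided into three parts of size $\lfloor k/3\rfloor$. Under any labeling, each part contains $k_0$ disjoint pairs with equal labels when $n$ is large. Steps 1 and 2 are carried out for each of the $2^k$ labelings.

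**Step 1 (shape).** Let $Y_1,\dots,Y_{k_0}$ be the differences within such pairs in the first part. Write $\rho_\Sigma(a,a')$ for the cosine between $\Sigma^{1/2}a$ and $\Sigma^{1/2}a'$. Choose $\widehat\Sigma\succ0$, with trace $p$ and with at most $s$ nonzero entries in each row of its inverse, such that
$$\Big|\frac1{k_0}\sum_i\mathbf 1\{a^\top Y_i\cdot a'^\top Y_i>0\}-1+\frac1\pi\arccos\rho_{\widehat\Sigma}(a,a')\Big|\le t_n:=C\sqrt{\frac{s\ell}n}\tag{2.1}$$
for all nonzero $a,a'$ supported on a common set of at most $2s$ coordinates. Set $A=\widehat\Sigma^{-1}+C\zeta_nI$. Use $A=MI$ instead if $\zeta_n>c$, if (2.1) has no solution, or if the number of factors is at most $c_0n$.

**Step 2 (candidate directions).** Form the subspace $A\,\mathrm{span}(X_1,\dots,X_k)$.

**Step 3 (validation).** Let $\widehat P$ be the empirical law of the other $n-k$ observations, and let $J_\pm=\pm[1/2,3/2]$. Find an affine function $h$, with slope in one of the $2^k$ subspaces, such that
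$$\widehat P(h\in J_+)+\widehat P(h\in J_-)\ge1-\beta,\qquad\widehat P(h\in J_\pm)\ge c_\pi/2 .\tag{2.2}$$
Return $\widehat G=\operatorname{sign}h$, or a constant rule if no such $h$ exists.

The procedure uses the bounds that define the parameter class. Its purpose is to show what is statistically attainable, and it does not run in polynomial time.

## 3. High-dimensional theory

### 3.1 Assumptions

**Assumption 3.1 (Mixture and sparse precision).** Both weights are at least $c_\pi\in(0,1/2]$. Moreover $\operatorname{tr}\Sigma=p$, $\mathbb ER\le\sqrt p$, and every row of $\Omega$ has at most $s$ nonzero entries.

The bound on $\mathbb ER$ fixes the scale on which $\Delta$ is measured. It holds whenever the components have covariance $\Sigma$, and it also permits infinite variance. The resulting class is denoted by $\Theta(s)$.

**Assumption 3.2 (At most $m$ factors).** For a constant $M\ge1$, we have $\lambda_p(\Sigma)\ge1/M$ and $\lambda_{m+1}(\Sigma)\le M$. The second condition is void if $m\ge p$.

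The second condition says that $\Sigma=BB^\top+\Sigma_u$ with $\operatorname{rank}B\le m$ and $0\preceq\Sigma_u\preceq MI$. No sparsity is imposed on $\Sigma_u$. We write $\Theta(s,m,M)$ for the class satisfying both assumptions. Two-sided eigenvalue bounds correspond to $m=0$.

### 3.2 Sufficient separation

**Theorem 3.1 (Upper bound).** Let $n\ge C_0$.

(i) For all $s$ and $m$,
$$\Delta^2_\alpha\{\Theta(s,m,M)\}\le C\Big\{1+\sqrt{\frac pn}+(1\wedge\zeta_n)\frac pn\Big\}.$$

(ii) If $m\le c_0n$, then for every $s$, including $s=p$,
$$\Delta^2_\alpha\{\Theta(s,m,M)\}\le C\big(1+\sqrt{p/n}\big).$$

Both bounds are attained by the procedure of Section 2.2.

### 3.3 Necessary separation

The least favorable shapes have about $n$ eigenvalues of size $p/n$. Their inverses are therefore nearly singular, and even small random entries can destroy positive definiteness. The next proposition repairs this with a sparse correction that is insensitive to any single entry.

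Let $N,b,d$ be powers of two with $b\ge4$, $p_0:=bN\le p/2$, $d\le\sqrt N$ and $N\ge C\ell^4$. Define
$$\theta=\max(d/N,\,1/b),\qquad V=b^{-1/2}\mathbf 1_b\otimes I_N,\qquad P=I-VV^\top,\qquad W=P+\sqrt\theta\,VV^\top .$$
Put $\kappa=c_2/\ell$. Let $\mathcal D_\kappa$ be the set of complex symmetric $p_0\times p_0$ matrices $\Xi$ with
$$\|W^{-1}\Xi W^{-1}\|+\|\Xi\|_1<\kappa .$$
Vectors and matrices are padded with zeros when they are used in dimension $p$.

**Proposition 3.2 (Sparse completion).** There is a holomorphic map $\Xi\mapsto\Omega_1(\Xi)$ from $\mathcal D_\kappa$ to the complex symmetric $p\times p$ matrices such that, for real $\Xi$, the matrix $\Omega_1=\Omega_1(\Xi)$ is real and positive definite. With $\Sigma_1=\Omega_1^{-1}$, the following hold with absolute constants.

(a) $\Omega_1-\Xi$ has at most $5$ nonzero entries in each of its first $p_0$ rows, and at most $d+5$ in every row.

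(b) $\|\Omega_1\|$, $\max_i(\Sigma_1)_{ii}$ and $\lambda_{3N+1}(\Sigma_1)$ are at most $C$.

(c) $cI\preceq b^{-1}V^\top\Sigma_1V\preceq CI$.

(d) If $t\in\mathbb C$ and $\Xi+t\mathsf e_{ij}\in\mathcal D_\kappa$, then
$$\big\|\Sigma_1^{1/2}\{\Omega_1(\Xi+t\mathsf e_{ij})-\Omega_1(\Xi)\}\Sigma_1^{1/2}\big\|_F\le C|t|.$$

**Theorem 3.3 (Lower bound).** Let $n\ge C_0$.

(i) For all $s\ge1$, $m\ge0$ and $M\ge1$, we have $\Delta^2_\alpha\{\Theta(s,m,M)\}\ge c(1+\sqrt{p/n})$.

(ii) There is an absolute constant $M_0$ such that, if $M\ge M_0$, $m\ge C_0n$, $s\ge C_0\log p$ and $n\ge C_0\log^4p$, then
$$\Delta^2_\alpha\{\Theta(s,m,M)\}\ge\frac c{(\log p)^{7/2}}\cdot\frac pn\min\Big(1,\frac s{\sqrt n}\Big).$$

Both statements hold for Gaussian components with equal weights, even if the training labels are observed.

Part (i) is the known isotropic bound, and we include its short proof for completeness. Together with Theorem 3.1(ii), it gives the exact order $1+\sqrt{p/n}$ for $m\le c_0n$. Part (ii) shows what happens with more factors.

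**Corollary 3.4 (Three regimes).** Under the conditions of Theorem 3.3(ii), with $p\ge n$,
$$c\,\Psi(\log p)^{-7/2}\le\Delta^2_\alpha\{\Theta(s,m,M)\}\le C\,\Psi(\log p)^{1/2},$$
where
$$\Psi=\begin{cases}\sqrt{p/n},&s\le n/\sqrt p,\\ ps/n^{3/2},&n/\sqrt p\le s\le\sqrt n,\\ p/n,&s\ge\sqrt n.\end{cases}$$

The corollary follows by combining Theorems 3.1 and 3.3. For example, take $p=n^3$ and $s=\lceil C_0\log p\rceil$. Then $\Omega$ can be estimated in $\ell_1$ norm with error nearly $n^{-1/2}$. With at most $c_0n$ factors, a squared separation of order $n$ suffices. With $C_0n$ factors, nearly $n^{3/2}$ is necessary. In between, the Bayes error in our examples is exponentially small, while every fitted rule has worst-case expected error above the prescribed $\alpha<1/2$.

### 3.4 Removing the lower eigenvalue bound

**Theorem 3.5 (Sparsity alone).** Let $n\ge C_0$ and $4\le s\le p$.

(i) If $ps\ge C_0n^2$, then $\Delta^2_\alpha\{\Theta(s)\}=\infty$. This remains true for Gaussian components with $\lambda_1(\Sigma)\le2$, when the training labels and a graph of degree at most $s-1$ supporting $\Omega$ are known.

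(ii) If $ps\le c_0n^2$, then $\Delta^2_\alpha\{\Theta(s)\}<\infty$.

Thus the two eigenvalue bounds play different roles. Removing the upper bound on $\Sigma$ raises the critical separation to at most $C(1+p/n)$. Removing the lower bound makes it infinite for $p\ge C_0n^2$, even with four nonzero entries per row.

## 4. Conclusion

The fixed number of factors assumed by Feng and Zhuang (2026) can be raised to a small multiple of $n$, with unbounded factor strengths, at no cost in the order of the required separation. Beyond a larger multiple of $n$, the precision error $\zeta_n$ is amplified by $p/n$. Under the conditions of Theorem 3.3(ii), no procedure avoids this by more than logarithmic factors.

Our results concern the separation needed for a fixed error with two components, and they do not settle the optimal rates for estimating the parameters. They leave a gap of $\log^4p$ in the new term, and they do not cover $s\ll\log p$ in Theorem 3.3(ii) or $c_0n<m<C_0n$. Theorem 3.5(ii) gives no rate. Whether Theorem 3.1 can be attained in polynomial time is not addressed here.

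## Appendix A. Proofs of the main results

### A.1 Preliminary lemmas

We use the following standard facts; see Vershynin (2018) for the first three and Tropp (2012) for the fourth.

* For a class of sets with VC dimension $\nu$ and a sample of size $n$, $\mathbb E\sup|\widehat P-P|\le C\sqrt{\nu/n}$. A union of $e^H$ such classes has VC dimension $O(\nu+H)$.
* A standard Gaussian $q\times k_0$ matrix $G$ satisfies $\mathbb E\|BG\|\le\|B\|_F+\sqrt{k_0}\|B\|$. For $q\le k_0$, its $q$th singular value is at least $\sqrt{k_0}-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$.
* For a standard Gaussian vector $g$, the variable $g^\top Bg-\operatorname{tr}B$ has subexponential norm at most $C\|B\|_F$.
* Consider independent centered symmetric matrices of dimension at most $p$ and norm at most $\tau$, whose expected squares sum to a matrix of norm at most $\sigma^2$. Their sum has norm at most $C(\sigma\sqrt\ell+\tau\ell)$ with probability at least $1-p^{-5}$.

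**Lemma A.1 (Validation).** There are $c_1$ and $D_0$, depending only on $\alpha$ and $c_\pi$, with the following property. Assign to each labeling of the pilot a subspace of dimension at most $k$. Suppose that, with probability at least $1-\alpha/4$, the subspace for the true labeling contains $w\ne0$ with
$$\{w^\top(\mu_1-\mu_{-1})\}^2\ge D_0\,w^\top\Sigma w.$$
Then Step 3 gives $\mathbb E\mathcal R(\widehat G)\le\alpha$.

*Proof.* Condition on the pilot. The sets $\{h\in J_\pm\}$ considered in Step 3 have VC dimension $O(k)$. For small $c_1$, their empirical and true probabilities therefore differ by at most $\beta/4$, uniformly, with probability at least $1-\alpha/4$. Work on this event and on the event in the statement.

Choose $h$ with slope proportional to $w$ and $h(\mu_z)=z$. Since $\mathbb ER\le\sqrt p$, we have $\mathbb E|h(X)-Z|\le2/\sqrt{D_0}$. For large $D_0$ this gives $\mathbb P(|h(X)-Z|>1/2)\le\beta/2$, so (2.2) has a solution.

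Now let $h$ be any solution. It is nonconstant, and $\mathbb P(h\notin J_+\cup J_-)\le2\beta$. A coordinate of $U$ has density proportional to $(1-t^2)^{(p-3)/2}$. Hence $h(X)$ has a symmetric unimodal density under each conditional law $\mathbb P_z$, and so
$$\min\{\mathbb P_z(h\in J_+),\mathbb P_z(h\in J_-)\}\le\mathbb P_z(|h|<1/2).$$
Consequently there are signs $\sigma_z$ with $\mathbb P(h\notin J_{\sigma_Z})\le4\beta$. The two signs differ, because each interval has probability at least $c_\pi/2-\beta/4>4\beta$. Thus $\mathcal R(\widehat G)\le4\beta\le\alpha/4$. Adding the two failure probabilities proves the lemma. ∎

**Lemma A.2 (Shape).** Suppose that Assumption 3.1 holds, $\lambda_p(\Sigma)\ge1/M$, and $\zeta_n\le c$. Under the true labeling, with probability at least $1-\alpha/12$, (2.1) has a solution and every solution satisfies $\|\widehat\Sigma^{-1}-\Omega\|_1\le C\zeta_n$.

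*Proof.* The vectors $\Sigma^{-1/2}Y_i$ are independent, spherically symmetric, and nonzero almost surely. The event in (2.1) therefore has probability $1-\pi^{-1}\arccos\rho_\Sigma(a,a')$. This is the identity underlying Kendall's tau for elliptical laws (Lindskog, McNeil and Schmock, 2003). These events have VC dimension $O(s\ell)$, so $\Sigma$ solves (2.1) with the stated probability. Every other solution then satisfies $|\rho_{\widehat\Sigma}-\rho_\Sigma|\le2\pi t_n$ on the pairs considered.

Fix $J$ with $2\le|J|\le2s$. Let $\nu\ge\nu'$ be the extreme eigenvalues of $\widehat\Sigma_{JJ}$ relative to $\Sigma_{JJ}$, with $\Sigma$-orthonormal eigenvectors $u,u'$. The pair $a=u+u'$, $a'=u-u'$ gives $(\nu-\nu')/(\nu+\nu')\le2\pi t_n$.

Taking $|J|=2$ shows that the ratios $\widehat\Sigma_{jj}/\Sigma_{jj}$ agree within a factor $1+Ct_n$. The traces are equal, so all these ratios are $1+O(t_n)$. For $j\in J$ the ratio lies in $[\nu',\nu]$, and hence $\nu,\nu'=1+O(t_n)$. It follows that, whenever $|J|\le2s$,
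$$\|\widehat\Sigma_{JJ}^{-1}-\Sigma_{JJ}^{-1}\|\le Ct_n\|\Sigma_{JJ}^{-1}\|\le CMt_n .$$

Let $J$ be the union of the supports of the $j$th columns of $\widehat\Sigma^{-1}$ and $\Omega$. On $J$, these columns equal $\widehat\Sigma_{JJ}^{-1}e_j$ and $\Sigma_{JJ}^{-1}e_j$. Their $\ell_1$ distance is therefore at most $C\sqrt s\,t_n\le C\zeta_n$. ∎

**Lemma A.3 (A good direction in the sample span).** Fix $K\succeq I$, $\Lambda\ge1$, and $\delta$ with $\|\delta\|^2\ge\Lambda$. Suppose that at most $k_0/8$ eigenvalues of $K$ exceed $\Lambda$, and that the squares of the others sum to at most $Cn\Lambda^2$. Let $G$ be a standard Gaussian $p\times k_0$ matrix, and let $e$ be a random vector with $\mathbb Eee^\top\preceq CI/n$. With probability at least $1-\alpha/12$, some nonzero $w\in K\,\mathrm{span}(\delta+e,G)$ satisfies
$$(w^\top\delta)^2\ge c\,\|w\|^2\|\delta\|^2/\Lambda .$$

*Proof.* Let $\Pi$ project onto the eigenvectors with eigenvalues above $\Lambda$. Put
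$$K_0=K(I-\Pi),\qquad u_1=\|\Pi\delta\|^2,\qquad u_0=\delta^\top K_0\delta .$$
Then $u_0+u_1\ge\|\delta\|^2$ and $\|K_0\delta\|^2\le\Lambda u_0$.

The space $\mathcal F=\mathrm{range}(\Pi)+\mathrm{span}(K_0\delta)$ has dimension at most $k_0/4$. Let $P_{\mathcal F}$ project onto it. With the stated probability, the singular values of $P_{\mathcal F}G$, as a map onto $\mathcal F$, are at least $\sqrt{k_0}/4$, and
$$\|K_0G\|\le C\sqrt n\,\Lambda,\qquad\|P_{\mathcal F}e\|\le C,\qquad\|K_0e\|\le C\Lambda .$$
For each $f\in\mathcal F$ there is then $y(f)\in\mathrm{range}(G)$ with $P_{\mathcal F}y(f)=f$ and $\|K_0y(f)\|\le C\Lambda\|f\|$.

Suppose first that $u_1\ge\|\delta\|^2/(2\Lambda)$. Take $f=K^{-1}\Pi\delta$ and $w=Ky(f)=\Pi\delta+K_0y(f)$. Since $f\perp K_0\delta$, we have $w^\top\delta=u_1$. Since $\|f\|^2\le u_1/\Lambda^2$, we have $\|w\|^2\le Cu_1$. This gives the claim.

Otherwise $u_0\ge\|\delta\|^2/2$ and $\Lambda(1+u_1)\le3u_0$. Take $f=-\Pi\delta-P_{\mathcal F}e$ and $w=K\{\delta+e+y(f)\}$. Because $P_{\mathcal F}\{e+y(f)\}=-\Pi\delta$, we have $w=K_0\{\delta+e+y(f)\}$ and $w^\top\delta=u_0$. Finally,
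$$\|w\|^2\le C\{\Lambda u_0+\Lambda^2(1+u_1)\}\le C\Lambda u_0 ,$$
which gives the claim in this case as well. ∎

For the lower bounds, draw $2n$ labeled observations and fit $\widehat G$ on the first $n$, allowing it to use their labels. Put
$$O=\Big|\frac1n\sum_{i>n}\widehat G(X_i)Z_i\Big|,\qquad\gamma=\frac{1-2\alpha}2 .$$
By Jensen's inequality, at every parameter value,
$$\mathbb E\mathcal R(\widehat G)\le\alpha\quad\Longrightarrow\quad\mathbb EO\ge2\gamma .\tag{A.1}$$

Let $\mathbb Q$ be any law under which the labels are independent uniform signs, independent of the $X_i$. Then $\mathbb E_{\mathbb Q}e^{nO^2/4}\le\sqrt2$. The variational formula for relative entropy, together with $\mathrm{KL}\le\log(1+\chi^2)$, gives for every law $\mathbb P$
$$\mathbb E_{\mathbb P}O^2\le\frac4n\big[1+\log\{1+\chi^2(\mathbb P,\mathbb Q)\}\big].\tag{A.2}$$

We also use the following normalization. A Gaussian mixture with covariance $\Sigma'$ and $\tau=\operatorname{tr}\Sigma'/p\le1$ can be written as in Section 2.1 with
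$$\Sigma=\Sigma'/\tau,\qquad R=\sqrt\tau\,\chi_p .\tag{A.3}$$
Then $\operatorname{tr}\Sigma=p$ and $\mathbb ER\le\sqrt p$. The squared separation is multiplied by $\tau$, and the law of the data is unchanged.

**Lemma A.4 (Hidden direction).** Let $\Omega_1=\Sigma_1^{-1}\succ0$, and let $F$ have $N$ columns. Suppose that $\Gamma=F^\top\Sigma_1F$ satisfies $cI\preceq\Gamma\preceq CI$. For a unit vector $v\in\mathbb R^N$ and $\lambda\ge1$, put $w=Fv$, and let $(X,Z)$ have density proportional to
$$\exp\{-x^\top\Omega_1x/2-\lambda(w^\top x-z)^2/2\},\qquad z=\pm1.\tag{A.4}$$
This is an equal-weight Gaussian mixture with precision $\Omega_1+\lambda ww^\top$ and centers $\pm\mu$, where $\mu^\top\Omega_1\mu\le C$ and $\Delta^2\asymp\lambda$. If $v$ is uniform on the sphere, $N\ge C_1n$ and $n\ge C_0$, then $\mathbb EO\le\gamma$ for every rule. The constants do not depend on $\lambda$.

*Proof.* Put $\sigma_v^2=v^\top\Gamma v$. Completing the square gives $\mu=\lambda\Sigma_1w/(1+\lambda\sigma_v^2)$ and $\Delta^2=4\lambda^2\sigma_v^2/(1+\lambda\sigma_v^2)$. This proves the first statement.

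Under $\mathbb Q$, let $X\sim N(0,\Sigma_1)$. With $\phi_t$ the $N(0,t)$ density, the likelihood ratio of one observation is
$$L_v=\phi_{1/\lambda}(z-w^\top x)\big/\phi_{\sigma_v^2+1/\lambda}(z).$$
Add independent $N(0,1/\lambda)$ noise to $(Fv)^\top X$ and to $(Fv')^\top X$. Then $\mathbb E_{\mathbb Q}L_vL_{v'}$ is the joint density of these two variables at $(1,1)$, divided by the product of their marginal densities. If $\rho$ is their correlation, the bivariate normal formula bounds this ratio by $(1-\rho^2)^{-1/2}e^{C|\rho|}$.

Let $\rho_0$ be the cosine between $\Gamma^{1/2}v$ and $\Gamma^{1/2}v'$. Then $|\rho|\le|\rho_0|\le C|v^\top\Gamma v'|$ and $1-\rho_0^2\ge c\{1-(v^\top v')^2\}$. Treating $|\rho_0|\le1/2$ and $|\rho_0|>1/2$ separately yields
$$\mathbb E_{\mathbb Q}L_vL_{v'}\le e^{C|v^\top\Gamma v'|}\{1-(v^\top v')^2\}^{-1/2}.$$

For independent uniform $v,v'$, we have $\mathbb Ee^{t|v^\top\Gamma v'|}\le2e^{Ct^2/N}$. For $N>6n$, a beta integral gives
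$$\mathbb E\{1-(v^\top v')^2\}^{-2n}=\prod_{j=1}^{2n}\frac{N-2j}{N-1-2j}\le e .$$
By Cauchy–Schwarz, $1+\chi^2=\mathbb E(\mathbb E_{\mathbb Q}L_vL_{v'})^{2n}\le Ce^{Cn^2/N}$. Now apply (A.2). ∎

**Lemma A.5 (Sparse imitation of a shift).** Let $q\in(0,1/2]$, $\epsilon>0$, and let $r\ge2$ be an integer. Put $a_0=q\epsilon/(2r)$. There is a symmetric variable $\xi$ with $|\xi|\le2\epsilon$ and $\mathbb P(\xi\ne0)=q$ that has the following property. For every $|a|\le a_0$, there is a variable $T_a$ with $\mathbb P(T_a\ne0)=q$ and $|T_a-a|\le2\epsilon$ such that $T_a-a$ and $\xi$ have the same first $r$ moments.

*Proof.* For $j=1,\dots,2r$, put
$$\varphi_j=\frac{(2j-1)\pi}{2r},\qquad x_j=\epsilon\sin\varphi_j,\qquad\omega_j=\frac1{4r^2\sin^2(\varphi_j/2)}.$$
The $\omega_j$ sum to one. Let $f$ be a polynomial of degree at most $r$. M. Riesz's interpolation formula (Zygmund, 1959, Chapter X), applied to $f(y+\epsilon\sin\varphi)$ at $\varphi=0$, states that
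$$f'(y)=\frac r\epsilon\sum_j(-1)^{j+1}\omega_jf(y+x_j).\tag{A.5}$$

With probability $1-q$, let $\xi=0$. Otherwise choose $j$ with probability $\omega_j$, and let $\xi$ be uniform on $[x_j-a_0,x_j+a_0]$. Let $T_a$ have mass $1-q$ at zero and, in addition, the density
$$\frac r\epsilon\sum_j\omega_j\Big[\mathbf 1\{|y-x_j-a|\le a_0\}+(1-q)(-1)^{j+1}\operatorname{sgn}(a)\,\mathbf 1\{y-x_j\text{ lies between }0\text{ and }a\}\Big].$$
The second indicator is dominated by the first, so this density is nonnegative and has the required support.

Since $r/\epsilon=q/(2a_0)$, the first terms integrate $f$ to $\mathbb E[f(a+\xi)\mathbf 1\{\xi\ne0\}]$. By (A.5), the second terms integrate $f$ to $(1-q)\{f(a)-f(0)\}$. Adding the atom gives $\mathbb Ef(T_a)=\mathbb Ef(a+\xi)$. The case $f=1$ shows that the total mass is one. ∎

### A.2 Proof of Theorem 3.1

Consider the true labeling, and put $\delta=\Sigma^{-1/2}(\mu_1-\mu_{-1})$ and $K=\Sigma^{1/2}A\Sigma^{1/2}$. We first check the conditions on $K$ in Lemma A.3.

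If $m\le c_0n$, then $K=M\Sigma\succeq I$. Take $\Lambda=M^2+\sqrt{p/n}$. At most $m\le k_0/8$ eigenvalues exceed $\Lambda$, and the squares of the others sum to at most $m\Lambda^2+pM^4\le Cn\Lambda^2$.

Otherwise put $\eta=1\wedge\zeta_n$. With probability at least $1-\alpha/12$,
$$\Omega\preceq A\preceq\Omega+C\eta I.$$
This follows from Lemma A.2 if $\zeta_n\le c$, and from $A=MI$ if $\zeta_n>c$. Hence $K\succeq I$ and $\operatorname{tr}(K-I)\le C\eta p$. Take $\Lambda=1+\sqrt{p/n}+C'\eta p/n$ with $C'$ large. At most $k_0/8$ eigenvalues exceed $\Lambda$, and the squares of the others sum to at most $2p+C\Lambda\eta p\le Cn\Lambda^2$.

In the second part of the pilot, each observation has $R\le2\sqrt p$ with probability at least $1/2$. With probability at least $1-\alpha/12$, each class contains at least $c_\pi k/10$ such observations. The difference of their two averages is $\Sigma^{1/2}(\delta+e)$, where $\mathbb Eee^\top\preceq CI/n$ given the labels and radii. This vector lies in the span of the pilot, so the procedure does not need to identify it.

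In the third part, the $k_0$ differences within pairs span a space distributed as $\Sigma^{1/2}\mathrm{range}(G)$.

The three parts are independent. If $\Delta^2=\|\delta\|^2\ge C\Lambda$, Lemma A.3 gives $w$ with $(w^\top\delta)^2\ge D_0\|w\|^2$. The vector $\Sigma^{-1/2}w$ lies in the subspace of Step 2, and the total failure probability is at most $\alpha/4$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Proposition 3.2

For every even $b\ge4$, there is a $3$-regular graph on $b$ vertices whose Laplacian $L_0$ has spectral gap at least an absolute constant. This follows from Bollobás (1988) and Cheeger's inequality. Integrating the bound
$$\|e^{-tL_0}-\mathbf 1\mathbf 1^\top/b\|_1\le\min(2,\sqrt b\,e^{-ct})$$
over $t>0$ gives $\|L_0^+\|_1\le C\ell$. Put $L=L_0\otimes I_N$. On coordinates not used below, $\Omega_1$ is the identity.

Suppose first that $\theta=1/b$, and take $\Omega_1=L+I/b+\Xi$. For real $\Xi$, this matrix lies between $cW^2$ and $CW^2$. Hence $\Sigma_1$ is comparable to $P+bVV^\top$, which gives (a)–(c). Part (d) follows from
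$$\|\Sigma_1^{1/2}\mathsf e_{ij}\Sigma_1^{1/2}\|_F\le2\max_i(\Sigma_1)_{ii}.\tag{A.6}$$

From now on $\theta=d/N>1/b$, so that $1/\theta$ is an integer dividing $b$.

**Step 1: a sparse representation of an $N\times N$ matrix.** Divide $\{1,\dots,N\}$ into groups $I_1,\dots,I_{1/\theta}$ of size $d$. Index the $p_0$ coordinates by pairs $(u,a)$ with $u\le b$ and $a\le N$, and call each set $\{u\}\times I_h$ a *cell*.

For a complex symmetric $B$, define $\mathcal C(B)$ as follows. Its block between $\{u\}\times I_h$ and $\{u\}\times I_{h'}$ is $2B_{I_hI_{h'}}$ if $h+h'\equiv u$ modulo $1/\theta$. All other blocks are zero. Each cell is thus linked to exactly one cell, and each block of $B$ is used for $b\theta$ values of $u$. Writing $\mathcal C=\mathcal C(B)$, we obtain
$$V^\top\mathcal CV=2\theta B,\qquad\|\mathcal C\|\le2\|B\|,\qquad\|\mathcal CV\|\le2\sqrt\theta\|B\|,$$
$$\|\mathcal C\|_F=2\sqrt{b\theta}\|B\|_F,\qquad\|\mathcal CV\|_F=2\sqrt\theta\|B\|_F .$$
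For the third relation, note that $V^\top\mathcal C^*\mathcal CV$ is the block-diagonal part of $4\theta B^*B$.

Since $W^{-1}=P+\theta^{-1/2}VV^\top$, the matrix $\overline{\mathcal C}(B)=W^{-1}\mathcal C(B)W^{-1}$ satisfies
$$V^\top\overline{\mathcal C}V=2B,\quad\|\overline{\mathcal C}\|\le8\|B\|,\quad\|\overline{\mathcal C}\|_F\le8\sqrt{b\theta}\|B\|_F,\quad\|\overline{\mathcal C}V\|_F\le4\|B\|_F.\tag{A.7}$$

**Step 2: restoring an $N$-dimensional kernel.** On $2p_0$ coordinates, define
$$\mathcal A=\begin{pmatrix}L+\theta I+\Xi&-\theta I\\-\theta I&L+\theta I+\mathcal C(B)\end{pmatrix},\qquad\mathbb W=\begin{pmatrix}W&0\\0&W\end{pmatrix},\qquad\mathbb V=\frac1{\sqrt2}\begin{pmatrix}V\\V\end{pmatrix}.$$
Then $\mathbb W^{-1}\mathcal A\mathbb W^{-1}=\overline L+E$, where $E=\operatorname{diag}\{W^{-1}\Xi W^{-1},\overline{\mathcal C}(B)\}$. The fixed matrix $\overline L$ has kernel $\mathrm{range}(\mathbb V)$, and its other eigenvalues lie in $[c,C]$.

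For $\Xi\in\mathcal D_\kappa$ and $\|B\|\le\kappa$, we have $\|E\|\le8\kappa$. Put
$$Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix}=(I+\overline L^+E)^{-1}\mathbb V,\qquad S=\mathbb V^\top EY .$$
Then $\|Y-\mathbb V\|\le C\kappa$, $\mathbb V^\top Y=I$, and $(\overline L+E)Y=\mathbb VS$. In particular, $S=Y^\top(\overline L+E)Y$ is symmetric. For two perturbations $E$ and $E'$, the same identities give
$$S'-S=Y'^\top(E'-E)Y.\tag{A.8}$$

By (A.7),
$$S=B+\tfrac12V^\top W^{-1}\Xi W^{-1}V+O(\kappa^2)$$
in operator norm. Hence $B\mapsto B-S$ maps the ball $\|B\|\le\kappa$ into itself. By (A.7) and (A.8), it has Lipschitz constant $C\kappa<1/2$. Its iterates from zero converge uniformly in $\Xi$. The fixed point $B(\Xi)$ is therefore holomorphic, and it is real for real $\Xi$. At this point $S=0$.

Define $\Omega_1=\mathcal A+I/b$ with $B=B(\Xi)$. Part (a) and the bound $\|\Omega_1\|\le C$ are immediate.

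**Step 3: the kernel is spread over the coordinates.** Put $H=\sqrt\theta\,\mathbb W^{-1}Y$, with blocks $H_1,H_2$. Then $\mathcal AH=0$, $\|H\|\le2$ and $\mathbb V^\top H=I$. The equation $\mathcal AH=0$ implies
$$H_1=VV^\top H_1+L^+\{\theta(H_2-H_1)-\Xi H_1\},$$
$$H_2=VV^\top H_2+L^+\{\theta(H_1-H_2)-\mathcal C(B)H_2\}.$$

Let $h_1$ be the largest norm of a row of $H_1$. Let $h_2$ be the largest operator norm of the submatrix of $H_2$ formed by the rows in one cell. A row of $H_2$ has norm at most $h_2$, and a cell of $H_1$ has norm at most $\sqrt d\,h_1$. Both kinds of norm are at most $2/\sqrt b$ for $VV^\top H_i$, and $L^+=L_0^+\otimes I$ increases them by a factor of at most $C\ell$. Therefore
$$h_1\le2b^{-1/2}+C\ell\{\theta(h_1+h_2)+\kappa h_1\},$$
$$h_2\le2b^{-1/2}+C\ell\{\theta(\sqrt d\,h_1+h_2)+2\kappa h_2\}.$$
Both $\ell\kappa=c_2$ and $\ell\theta\sqrt d\le\ell N^{-1/4}$ are small. Adding the inequalities gives, for all complex $\Xi\in\mathcal D_\kappa$,
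$$h_1+h_2\le8/\sqrt b.\tag{A.9}$$

**Step 4: bounds on the inverse.** Let $\Xi$ be real. By Weyl's inequality, all but $N$ eigenvalues of $\overline L+E$ are at least $c$. Its kernel contains the $N$-dimensional range of $Y$. Hence it is positive semidefinite with exactly that kernel, and $\Omega_1\succ0$.

Write any $x$ as $\mathbb W^{-1}y+\sqrt b\,Hf$ with $y\perp\mathrm{range}(Y)$. Then $x^\top\mathcal Ax\ge c\|y\|^2$. Multiplying the decomposition by $\mathbb V^\top$ gives $\|f\|\le\|x\|/\sqrt b+\|y\|/\sqrt{b\theta}$. Thus $\|y\|^2+\|f\|^2\le Cx^\top\Omega_1x$.

Together with $u^\top\Sigma_1u=\sup_x(u^\top x)^2/x^\top\Omega_1x$, this proves the upper bound in
$$\tfrac b4HH^\top\preceq\Sigma_1\preceq C(\mathbb W^{-2}+bHH^\top).\tag{A.10}$$
The lower bound follows from $\Omega_1H=H/b$ and $\|H\|\le2$.

The diagonal entries of $\mathbb W^{-2}$ are at most $2$, and $\mathbb W^{-2}-I$ has rank at most $2N$. Hence (A.9) and (A.10) give (b). They also give (c), because $b\theta\ge1$ and $V^\top H_1=V^\top Y_1=I/\sqrt2+O(\kappa)$.

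**Step 5: sensitivity to one entry.** Let primes refer to $\Xi+t\mathsf e_{ij}$, and put $D=B'-B$. Since $S=S'=0$, (A.8) and (A.9) give
$$\|Y_2'^\top\overline{\mathcal C}(D)Y_2\|_F=\frac{|t|}\theta\|H_1'^\top\mathsf e_{ij}H_1\|_F\le\frac{C|t|}{b\theta}.\tag{A.11}$$

Each cell is linked to one cell, so $\|\mathcal C(D)H_2\|_F\le h_2\|\mathcal C(D)\|_F$. Splitting along $VV^\top$ and $P$, we obtain
$$\|\overline{\mathcal C}(D)Y_2\|_F\le2\|V^\top\overline{\mathcal C}(D)\|_F+\theta^{-1/2}\|\mathcal C(D)H_2\|_F\le24\|D\|_F .\tag{A.12}$$
Moreover,
$$Y_2'^\top\overline{\mathcal C}(D)Y_2-D=\Big(Y_2'-\frac V{\sqrt2}\Big)^{\!\top}\overline{\mathcal C}(D)Y_2+\frac{V^\top}{\sqrt2}\overline{\mathcal C}(D)\Big(Y_2-\frac V{\sqrt2}\Big).$$
By (A.7) and (A.12), the right side has Frobenius norm at most $C\kappa\|D\|_F$. Hence (A.11) yields $\|D\|_F\le C|t|/(b\theta)$.

If $\Sigma_1\preceq QQ^\top$, then $\|\Sigma_1^{1/2}T\Sigma_1^{1/2}\|_F\le\|Q^\top TQ\|_F$ for every $T$. By (A.10) we may take $Q=C\,\mathbb W^{-1}(I,\sqrt{b\theta}\,Y)$. The contribution of $\mathcal C(D)$ to (d) is therefore at most
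$$C\big\{\|\overline{\mathcal C}(D)\|_F+\sqrt{b\theta}\,\|\overline{\mathcal C}(D)Y_2\|_F+b\theta\,\|Y_2^\top\overline{\mathcal C}(D)Y_2\|_F\big\}\le Cb\theta\|D\|_F\le C|t| .$$
The contribution of $t\mathsf e_{ij}$ is bounded by (A.6). This proves (d). ∎

### A.4 Proof of Theorem 3.3

For (i), take $\Sigma=I$, Gaussian components, and centers $\pm\rho v$ with $v$ uniform on the sphere. Then
$$1+\chi^2=\mathbb Ee^{2n\rho^2v^\top v'}\le e^{2n^2\rho^4/p}.$$
With $\rho^4=\gamma^2p/(16n)$, (A.2) gives $\mathbb EO\le\gamma$, and (A.1) gives the bound $c\sqrt{p/n}$. The constant term follows because the Bayes error $\Phi(-\Delta/2)$ exceeds $\alpha$ for small $\Delta$.

We turn to (ii). Let $C_1\ge1$ be the constant of Lemma A.4 for the absolute bounds in Proposition 3.2(c). Let $N$ be the power of two in $[C_1n,2C_1n)$. If $p<8N$, the claim follows from (i).

Otherwise, let $b$ and $d$ be the largest powers of two not exceeding $p/(2N)$ and $\min(s/4,\sqrt n)$, respectively. Our assumptions give $d\ge18\ell$ and $2d+5\le s$, as well as the conditions of Proposition 3.2. Put
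$$q=\frac d{p_0},\qquad r=\lceil5\log_2p\rceil,\qquad\epsilon=\frac{c_3\kappa}{\sqrt{N\ell}},\qquad a_0=\frac{q\epsilon}{2r},\qquad\lambda=\frac{a_0b^2N}{6\ell}.$$
Then
$$\lambda=\frac{bd\epsilon}{12r\ell}\asymp\ell^{-7/2}\,\frac pn\min\Big(1,\frac s{\sqrt n}\Big).$$
If $\lambda<1$, the claim again follows from (i). We therefore assume $\lambda\ge1$.

**Step 1: two priors.** Let $v$ be uniform on the unit sphere of $\mathbb R^N$, and put $F=V/\sqrt b$ and $w=Fv$. Call $v$ *flat* if $\max_av_a^2\le6\ell/N$. This has probability at least $1-1/p$. For flat $v$, all entries of $\lambda ww^\top$ have absolute value at most $a_0$.

Given a flat $v$, let $T$ be a symmetric $p_0\times p_0$ matrix with independent entries on and above the diagonal. The law of $T_{ij}$ is that of $T_a$ in Lemma A.5, with $a=\lambda w_iw_j$. Put
$$\Xi=T-\lambda ww^\top .$$
Let $\Xi^\circ$ be a symmetric matrix whose entries on and above the diagonal are independent copies of $\xi$, independent of $v$ and $T$.

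For real $\Xi\in\mathcal D_\kappa$, let $\psi(\Xi,v)$ be the expectation of $O$ under (A.4) with $\Omega_1=\Omega_1(\Xi)$. Set $\psi=0$ for $\Xi\notin\mathcal D_\kappa$. Conditioning on $\Xi^\circ$ and applying Lemma A.4 gives
$$\mathbb E\psi(\Xi^\circ,v)\le\gamma.\tag{A.13}$$

**Step 2: hybrid matrices lie in the domain.** Fix a flat $v$. Let $\widetilde\Xi$ be a symmetric matrix in which each entry is taken, according to a fixed pattern, from $\Xi$, from $\Xi^\circ$, or set to zero. Its entries on and above the diagonal are independent and centered. They are bounded by $2\epsilon$, have variance at most $4q\epsilon^2$, and exceed $a_0$ in absolute value with probability at most $q$.

By Chernoff's bound, with probability at least $1-pe^{-d/3}\ge1-p^{-5}$, no row has more than $2d$ such large entries. In that case
$$\|\widetilde\Xi\|_1\le4d\epsilon+p_0a_0\le5d\epsilon\le5c_3\kappa.$$

The vectors $u_i=W^{-1}e_i$ satisfy $\|u_i\|^2\le2$ and $\sum_iu_iu_i^\top\preceq I/\theta$. Also
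$$(W^{-1}\mathsf e_{ij}W^{-1})^2\preceq4(u_iu_i^\top+u_ju_j^\top).$$
The matrix variance of $W^{-1}\widetilde\Xi W^{-1}$ is thus at most $Cq\epsilon^2p_0/\theta\le CN\epsilon^2$. The matrix Bernstein inequality gives
$$\|W^{-1}\widetilde\Xi W^{-1}\|\le C\epsilon\sqrt{N\ell}=Cc_3\kappa$$
with probability at least $1-p^{-5}$. For small $c_3$, we conclude that
$$\mathbb P(\widetilde\Xi\in\mathcal D_{\kappa/2})\ge1-2p^{-5}.\tag{A.14}$$

**Step 3: replacing one entry at a time.** Fix a real $\widetilde\Xi\in\mathcal D_{\kappa/2}$. For complex $|t|\le4\epsilon$, we have $\widetilde\Xi+t\mathsf e_{ij}\in\mathcal D_\kappa$. Put $D(t)=\Omega_1(\widetilde\Xi+t\mathsf e_{ij})-\Omega_1(\widetilde\Xi)$. With expectations taken under (A.4) at $\widetilde\Xi$, define
$$\eta_h(t)=-\tfrac12\{X_h^\top D(t)X_h-\mathbb EX^\top D(t)X\},\qquad f(t)=\frac{\mathbb E\big[O\prod_{h\le2n}e^{\eta_h(t)}\big]}{\{\mathbb Ee^{\eta_1(t)}\}^{2n}}.$$
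For real $t$, we have $f(t)=\psi(\widetilde\Xi+t\mathsf e_{ij},v)$.

Given $Z$, the vector $\Sigma_1^{-1/2}X$ is Gaussian with bounded mean and covariance at most $I$. By Proposition 3.2(d), the real and imaginary parts of $\eta_h(t)$ are centered and have subexponential norm at most $C\epsilon$. Hence
$$|\mathbb Ee^{\eta_1(t)}-1|\le C\epsilon^2,\qquad\mathbb E|e^{\eta_1(t)}|\le1+C\epsilon^2 .$$
Since $n\epsilon^2$ is small, $f$ is holomorphic and $|f|\le2$ on the disc $|t|<4\epsilon$. By Cauchy's estimates, $f$ is within $2^{1-r}\le2p^{-5}$ of its Taylor polynomial of degree $r$ on $[-2\epsilon,2\epsilon]$.

Now replace the entries of $\Xi$ by those of $\Xi^\circ$, one at a time. At each replacement, condition on the other entries, and let $\widetilde\Xi$ be the matrix with the current entry set to zero. The two versions of the current entry have the same first $r$ moments. By (A.14), each replacement changes $\mathbb E\psi$ by at most $6p^{-5}$. There are at most $p^2$ replacements, so (A.13) gives
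$$\mathbb E[\psi(\Xi,v)\mathbf 1\{v\text{ flat}\}]\le\gamma+6p^{-3}.\tag{A.15}$$

**Step 4: the first prior is admissible.** With probability at least $1-2/p$, the vector $v$ is flat, $\Xi\in\mathcal D_\kappa$, and each row of $T$ has at most $2d$ nonzero entries. On this event the precision matrix in (A.4) is
$$\Omega_1(\Xi)+\lambda ww^\top=\{\Omega_1(\Xi)-\Xi\}+T .$$
It has at most $2d+5\le s$ nonzero entries per row. Its norm is at most $C+\lambda/b\le C$.

Its inverse is dominated by $\Sigma_1$. The inverse therefore has trace between $cp$ and $Cp$, and its $(3N+1)$th eigenvalue is at most $C$. Multiply the data by a fixed absolute constant so that the trace is at most $p$, and apply (A.3). The resulting law belongs to $\Theta(s,3N,M_0)\subset\Theta(s,m,M)$ and has $\Delta^2\ge c\lambda$.

Suppose that some rule had $\mathbb E\mathcal R\le\alpha$ at all these laws. By (A.1), the left side of (A.15) would be at least $2\gamma(1-2/p)$. This is a contradiction, because $p\ge n\ge C_0$. ∎

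### A.5 Proof of Theorem 3.5

*Part (i).* Fix any $\lambda\ge1$. Apply Lemma A.4 in dimension $N=\lceil C_1n\rceil$ with $\Omega_1=F=I_N$. Denote its precision and centers by $\Omega_v=I+\lambda vv^\top$ and $\pm\mu_v$. Put $b=\lceil N/(s-3)\rceil$. The conditions $ps\ge C_0n^2$ and $4\le s\le p$ imply $bN\le p/2$.

Replace each of the $N$ coordinates by a path of $b$ copies. Let $L$ be the Laplacian of these paths, and let $J$ be the $bN\times N$ matrix that copies each coordinate along its path. Assign each pair $a\ne a'$ to an edge between a copy of $a$ and a copy of $a'$, using each copy at most $s-3$ times. Let $D_v$ carry $(\Omega_v)_{aa'}$ on that edge and $(\Omega_v)_{aa}$ on one diagonal entry of path $a$. Then $J^\top D_vJ=\Omega_v$.

Consider the Gaussian mixture with precision $tL+D_v$ and centers $\pm J\mu_v$. This precision has at most $s$ nonzero entries per row, on a fixed graph. Choose a basis matrix $J_\perp$ of $\mathrm{range}(J)^\perp$ with $J_\perp^\top LJ_\perp=I$. In the coordinates $x=Jy+t^{-1/2}J_\perp y'$, the centers are $(\pm\mu_v,0)$. As $t\to\infty$, the precision tends to $\operatorname{diag}(\Omega_v,I)$, uniformly in $v$.

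For large $t$ the precision is therefore positive definite. The sample is arbitrarily close in total variation to that of Lemma A.4, supplemented by independent noise. Hence $\mathbb EO\le3\gamma/2$ for every rule, while $\Delta^2=4\mu_v^\top\Omega_v\mu_v\asymp\lambda$.

The covariance tends to $J\Omega_v^{-1}J^\top\preceq bI$. Divide these coordinates by $\sqrt{2b}$, and append $p-bN$ independent standard normal coordinates. Then (A.3) applies with $\tau\in[1/2,1]$ and gives $\lambda_1(\Sigma)\le2$. Since $\lambda$ is arbitrary, (A.1) proves (i).

*Part (ii).* Choose $c_0$ so that $ps<\binom{k_0+2}2$. We need a bound on the maximum likelihood threshold of a linear concentration model. Such thresholds are studied by Gross and Sullivant (2018) and Bernstein, Gortler and Theran (2023). We give a direct proof of the form we use.

Let $g_1,\dots,g_{k_0}$ be independent standard Gaussian vectors. Let $\mathcal V$ be a linear space of symmetric matrices with dimension at most $ps$. We claim that, almost surely, no nonzero $K\succeq0$ in $\mathcal V$ annihilates all the $g_i$.

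Suppose otherwise, and add one more Gaussian vector. With positive probability, some such $K$ also satisfies $g_{k_0+1}^\top Kg_{k_0+1}>0$. The matrix $G=(g_1,\dots,g_{k_0+1})$ is invariant in law under right rotations. By Fubini's theorem, there is a fixed $G$ such that $\nu\nu^\top\in G^\top\mathcal VG$ for a set of unit vectors $\nu$ of positive measure. These matrices span all symmetric matrices of order $k_0+1$. This contradicts the dimension bound and proves the claim.

It follows that for every $\gamma'>0$ there is $\epsilon'>0$, independent of $\mathcal V$, such that
$$\mathbb P\Big\{\sum_ig_i^\top Kg_i\ge\epsilon'\operatorname{tr}K\ \text{ for all }K\in\mathcal V,\ K\succeq0\Big\}\ge1-\gamma'.\tag{A.16}$$
Indeed, otherwise we could choose a convergent sequence of spaces $\mathcal V_j$ violating (A.16) with $\epsilon'=1/j$. With probability at least $\gamma'$, infinitely many of the exceptional events would occur. A limit of the corresponding matrices of trace one would contradict the claim for the limiting space.

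Given a labeling of the pilot, take the differences $Y_i$ of Section 2.2, and let $\widehat\delta$ be the difference between one observation from each class. Let $\widehat A$ minimize
$$\sum_iY_i^\top AY_i/\|Y_i\|^2$$
over $A\succeq0$ with at most $s$ nonzero entries per row and $\widehat\delta^\top A\widehat\delta=1$. Assign to the labeling the span of $\widehat A\widehat\delta$, or $\{0\}$ if this is undefined.

Under the true labeling, write $Y_i/\|Y_i\|=\Sigma^{1/2}g_i/\|\Sigma^{1/2}g_i\|$ and $\Sigma^{-1/2}\widehat\delta=\delta+e$, where $\|\delta\|=\Delta$. Let $C'$ denote constants that may depend on $n,p,\alpha,c_\pi$ but not on the parameter. Note that $1\le\lambda_1(\Sigma)\le p$. With probability at least $1-\alpha/4$, the following all hold:

* both classes occur in the pilot, and $\|e\|\le C'$;
* $\|g_i\|\le C'$ and $1/C'\le\|\Sigma^{1/2}g_i\|\le C'$ for all $i$;
* the event in (A.16) holds for each of the finitely many spaces $\{\Sigma^{1/2}A\Sigma^{1/2}\}$ obtained by fixing an admissible support for $A$.

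On this event the minimum is attained. Put $\widehat K=\Sigma^{1/2}\widehat A\Sigma^{1/2}$. Comparison with the feasible point $\Omega/\|\delta+e\|^2$ gives $\operatorname{tr}\widehat K\le C'/\|\delta+e\|^2$. The vector $w=\widehat K(\delta+e)$ satisfies
$$w^\top(\delta+e)=1,\qquad\|w\|^2\le\|\widehat K\|\le C'/\|\delta+e\|^2 .$$
Hence $(w^\top\delta)^2/\|w\|^2\to\infty$ as $\Delta\to\infty$, uniformly over $\Theta(s)$. Since $\Sigma^{-1/2}w=\widehat A\widehat\delta$, Lemma A.1 proves (ii). ∎
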